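# Maximum Principle Based Training Need Not Converge: Generic Divergence and Its Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended method of successive approximations (E-MSA) of Li, Chen, Tai and E trains a continuous-depth network by maximizing a penalized Hamiltonian in each layer. Its loss decreases and its Hamiltonian gains are summable. We show that this guarantee cannot be upgraded to convergence of the weights, even for polynomial data. We construct a problem with six states, three controls in a box and a squared loss, on which E-MSA drives the loss to zero while the weights circle forever. This happens for an open and dense set of initial controls around a global minimizer, and the prediction on a test input oscillates as well. We also determine how fast such oscillation can be. Under the original assumptions the states travel a distance $o(\sqrt k)$ in $k$ iterations, and on our example no specified rate $o(\sqrt k)$ holds for all initial controls. The same conclusions hold for gradient descent, although every finite-depth discretization converges.

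## 1. Introduction

A deep residual network can be viewed as a controlled differential equation, and its training as an optimal control problem (E, 2017). Li et al. (2018) used this viewpoint to derive E-MSA from Pontryagin's maximum principle (PMP). They proved that each iteration lowers the loss by a multiple of the gain $\mu_k$ in the Hamiltonian, so that $\sum_k\mu_k<\infty$. They interpret this as convergence to a solution of an extended PMP.

Summability does not imply that the weights converge. In finite dimensions this gap is harmless for analytic models, because bounded gradient-like sequences then have a limit (Łojasiewicz, 1984; Absil et al., 2005). One might expect the same at continuous depth, at least for most initializations.

We show that the opposite can happen. For a polynomial problem, divergence is the generic behavior, and it occurs arbitrarily close to a global minimizer (Theorem 7). On the same problem, the summability of $\mu_k$ and the resulting bound on the motion of the states are both optimal (Theorem 10 and Corollary 11). The example can also be realized by a time-independent network with tanh activations and trainable biases.

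Section 2 recalls E-MSA and derives the general upper bound. Section 3 constructs the example, and Section 4 proves the matching lower bound. Section 5 treats finite depth and gradient descent. Earlier work is discussed in Section 6, and open questions in Section 7.

## 2. Training by Successive Approximations

Consider the problem of minimizing, over measurable $\theta:[0,T]\to\Theta$,

$$J(\theta)=\Phi(X_T)+\int_0^T L(\theta_t)\,dt,\qquad \dot X_t=f(t,X_t,\theta_t),\quad X_0=x,$$

where $f$ and $\nabla_xf$ are continuous. The Hamiltonian is $H(t,x,p,\theta)=p\cdot f(t,x,\theta)-L(\theta)$.

### 2.1 Extended MSA

Given $\theta^k$, let $X^k$ be its state. Its co-state $P^k$ solves $\dot P^k=-\nabla_xH$ with $P^k_T=-\nabla\Phi(X^k_T)$. Write $H^k_t$, $f^k_t$ and $\nabla_xH^k_t$ for the functions of $\theta$ obtained by evaluating at $(t,X^k_t,P^k_t)$. E-MSA with penalty $\rho>0$ chooses $\theta^{k+1}_t$ to maximize over $\Theta$

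$$H^k_t(\theta)-\frac\rho2\big|f^k_t(\theta)-f^k_t(\theta^k_t)\big|^2-\frac\rho2\big|\nabla_xH^k_t(\theta)-\nabla_xH^k_t(\theta^k_t)\big|^2. \tag{1}$$

The gain is $\mu_k=\int_0^T[H^k_t(\theta^{k+1}_t)-H^k_t(\theta^k_t)]\,dt\ge0$. The known guarantee uses two assumptions.

- **(A1)** $\Phi$ is $C^2$, and $\Phi$ and $\nabla\Phi$ are $K$-Lipschitz.
- **(A2)** $f$ is $C^2$ in $x$, and $f$ and $\nabla_xf$ are $K$-Lipschitz in $x$, uniformly in $t$ and $\theta$.

**Theorem 1** (Li et al., 2018, Theorem 4). *Assume (A1)–(A2), $J(\theta^0)<\infty$ and $\inf J>-\infty$. For sufficiently large $\rho$ there is $D>0$ with $J(\theta^{k+1})\le J(\theta^k)-D\mu_k$ for all $k$. In particular, $\sum_k\mu_k<\infty$.*

### 2.2 Distance Travelled by the States

**Proposition 2.** *In the setting of Theorem 1, $\sum_{j<k}\sup_t|X^{j+1}_t-X^j_t|=o(\sqrt k)$.*

**Proof.** Comparing $\theta^{j+1}_t$ with $\theta^j_t$ in (1) gives

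$$\int_0^T|f^j_t(\theta^{j+1}_t)-f^j_t(\theta^j_t)|^2dt\le 2\mu_j/\rho. \tag{2}$$

By Gronwall's inequality, $\sup_t|X^{j+1}_t-X^j_t|\le e^{KT}\sqrt{2T\mu_j/\rho}$. For each $j_0$,

$$\sum_{j_0\le j<k}\sqrt{\mu_j}\le\Big(k\sum_{j\ge j_0}\mu_j\Big)^{1/2}.$$

Divide by $\sqrt k$, let $k\to\infty$, and then let $j_0\to\infty$. ∎

## 3. A Polynomial Problem on Which E-MSA Diverges

### 3.1 The Model

Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle z,y\rangle=\operatorname{Re}(\bar zy)$ and $z\wedge y=\operatorname{Im}(\bar zy)$. Fix an even integer $r\ge6$, and put $n=200^2$ and $\varepsilon=2^{-n/2}/10$. We have not tried to minimize $n$.

Let $T=1$ and $L=0$. The control is $\theta=(w,u)\in\Theta=[-4,4]^2\times[-1,1]$. With $\tau=1-t$ and $q=1-u^r$, define the polynomials

$$R=\varepsilon q^2(\tau^2+q^2)^{n/2},\qquad \gamma=\varepsilon(1-q)^2q^2(\tau+\mathrm iq)^n.$$

The state is $x=(z,y,a,v)\in\mathbb C\times\mathbb C\times\mathbb R\times\mathbb R$. The dynamics and input are

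$$f(t,x,\theta)=(w,\ \gamma,\ 6R,\ u),\qquad X_0=(1,0,0,0).$$

The prediction is $g(X_1)$, the label is $0$, and the loss is $\Phi=g^2/2$, where

$$g(x)=W(z)+a+\langle z,y\rangle,\qquad W(z)=\tfrac14(|z|^2-1)^2 .$$

Assumption (A2) is immediate. The reachable states are bounded, so a cutoff of $\Phi$ far from them gives (A1) and changes no iterate.

At the terminal state,

$$g=W(z)+\int_0^1V(t,u_t,z)\,dt,\qquad V=6R+\langle z,\gamma\rangle,\qquad z=1+\int_0^1w_t\,dt .$$

Every control with $|z|=1$ and $u_t\in\{-1,1\}$ is therefore a global minimizer.

The model works like a screw driving a wheel. The wheel $z$ can rotate freely on the unit circle. Each $u_t$ slides toward $\pm1$, but meets barriers whose positions depend on $\arg z$. A layer held at a barrier pushes the wheel, always in the same direction. Layer $t$ has barriers at distance of order $1-t$ from $\pm1$, so after any finite number of iterations some of the last layers have yet to pass them.

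### 3.2 Estimates for One Iteration

The letters $c,C$ denote positive constants depending only on the model, as do the constants in $O(\cdot)$. We write $A\asymp B$ for $cB\le A\le CB$, and $\Delta$ for the increment from $k$ to $k+1$. Set

$$\mathcal A=\{z:\tfrac12\le|z|\le\tfrac32\},\qquad m=u^rq(\tau+q)^{n+1},\qquad \xi=-\frac{u(\tau+q)}{nr}.$$

**Lemma 3.** *The following hold for $t\in[0,1]$, $|u|\le1$ and $z\in\mathcal A$.*

*(a) We have*

$$V\asymp q^2(\tau+q)^n,\quad |\gamma|\le\min(\tfrac14,Cm),\quad |\partial_uV|\le C|u|^{r-1}q(\tau+q)^n,\quad |\partial_u^2V|\le Cu^{r-2}.$$

*(b) $z\wedge\gamma+\xi\,\partial_uV\asymp m$.*

*(c) $\partial_uV=-\lambda(t)u^{r-1}(1+O(u^r))$ for a polynomial $\lambda$ that is positive on $[0,1]$.*

*(d) For each $s\in\mathbb R$ there is an interval $[x_1,x_2]\subset[\frac1{200},\frac1{100}]$ of length at least $1/n$ with the following property. If $\tau>0$, $x_1\tau\le q\le x_2\tau$, and $\arg z$ is within $\pi/6$ of $s$, then $u\,\partial_uV\ge cu^rq^{n+1}>0$.*

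**Proof.** See Appendix B. ∎

Part (b) fixes the direction of rotation, and part (d) supplies the barriers.

Write $f=(w,G(t,u))$ and $\Gamma=|\partial_uG|^2$. The only properties of $G$ that we use for the penalty are these:

- **(G)** $G$ is smooth, its last component is $u$, and the other components of $\partial_uG$ are $O(|u|^{r-1}q)$.

In particular, $1\le\Gamma\le1+Cu^{2r-2}$.

Let $z_k,y_k,g_k$ be the terminal values under $\theta^k=(w^k,u^k)$. Put

$$q^k_t=1-(u^k_t)^r,\qquad F_k=(|z_k|^2-1)z_k+y_k,\qquad M_k=\int_0^1m(t,u^k_t)\,dt .$$

We allow the penalty $\rho_k>0$ to vary with $k$, and set $h_k=g_k/\rho_k$. From now on we assume

$$|w^0_t|\le\tfrac12\ \text{ for all }t,\qquad \rho_k\ge g_0/h_*\ \text{ for all }k, \tag{3}$$

where $h_*>0$ is a sufficiently small constant. The first condition gives $z_0\in\mathcal A$ and $0\le g_0<2$. Thus all penalties above $2/h_*$ are allowed. Any fixed $\rho>0$ is allowed when the initial loss is small enough.

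**Lemma 4.** *The maximizer in (1) is unique, $z_k\in\mathcal A$, and $0\le h_k\le h_*$. Evaluating functions at $(t,u^k_t,z_k)$, we have*

$$z_{k+1}=z_k-h_kF_k,\qquad w^k_t=w^0_t+z_k-z_0, \tag{4}$$

$$\Gamma\,\Delta u=-h_k\big(1+O(h_ku^{r-2})\big)\,\partial_uV, \tag{5}$$

$$g_k-g_{k+1}\ge ch_k\Big(|F_k|^2+\int_0^1(\partial_uV)^2dt+M_k^2\Big). \tag{6}$$

*The sign of $u^k_t$ does not depend on $k$. There is a constant $u_*\in(0,\frac14]$ such that*

$$q^{k+1}_t\ge(1-Ch_k)q^k_t\ge\tfrac12q^k_t,\qquad |u^l_t|\ge\min(|u^k_t|,u_*/2)\quad(l\ge k). \tag{7}$$

**Proof.** We argue by induction, assuming that $z_k\in\mathcal A$, that $0\le g_k\le g_0$, and that $w^k$ has the form in (4). Write $h=h_k$.

The co-state is the constant $-g_k(F_k,z_k,1,0)$, and $\nabla_xH=0$. Thus (1) splits into the minimization of $h\langle F_k,w\rangle+\frac12|w-w^k_t|^2$ over $w$ and of

$$\varphi(p)=hV(t,p,z_k)+\tfrac12|G(t,p)-G(t,u)|^2,\qquad u=u^k_t,$$

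over $p\in[-1,1]$.

The map $\varrho\mapsto\varrho-h(\varrho^3-\varrho)$ is increasing on $[\frac12,\frac32]$ and moves both endpoints inward by at least $3h/8$. Since $|y_k|\le\frac14$, we get $z_k-hF_k\in\mathcal A$. The unconstrained minimizer $w^k_t-hF_k$ then has modulus at most $\frac12+3$, so it is feasible. This proves (4).

By (G), a minimizer $p$ of $\varphi$ satisfies $\frac12|p-u|^2\le Ch|p-u|$. Within distance $O(h)$ of $u$ we have

$$\varphi''(p)=\Gamma(t,u)+O(|p-u|+hp^{r-2})\ge\tfrac12, \tag{8}$$

so the minimizer is unique. It satisfies $\varphi'(p)=0$ even at an endpoint, because $\varphi'(1)=1-u\ge0$ and $\varphi'(-1)=-1-u\le0$. Since $\varphi'(u)=h\partial_uV$, the mean value theorem gives

$$|\Delta u|\le2h|\partial_uV|\le Ch|u|^{r-1}q\le |u|/2 .$$

Substituting this into (8) proves (5). It also shows that the sign is preserved, and it gives the first part of (7), since $|\Delta q|\le r|\Delta u|$.

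Choose $u_*$ so that the factor $1+O(u^r)$ in Lemma 3(c) lies in $[\frac12,2]$ for $|u|\le u_*$. In that region $|u|$ cannot decrease. This proves the second part of (7).

Taylor's formula gives

$$\Delta g\le\langle F_k,\Delta z\rangle+\int\partial_uV\,\Delta u\,dt+C\Big(|\Delta z|^2+\int|\Delta u|^2dt\Big)\le-ch\Big(|F_k|^2+\int(\partial_uV)^2dt\Big).$$

Finally, $z_k\wedge y_k=z_k\wedge F_k$. Integrating Lemma 3(b) therefore gives $M_k\le C(|F_k|+\|\partial_uV\|_{L^2})$, and (6) follows. Since $V\ge0$ for $z\in\mathcal A$, we have $0\le g_{k+1}\le g_k$, which closes the induction. ∎

**Lemma 5.** *If $u^0_t\ne0$ for almost every $t$ and $\sum_k1/\rho_k=\infty$, then $g_k\to0$.*

**Proof.** Otherwise $g_k$ decreases to a positive limit, and $\sum h_k=\infty$. By (6), $F_k\to0$ and $M_k\to0$ along a subsequence. By (7),

$$\int\min(|u^0_t|,u_*/2)^r(q^k_t)^{n+2}dt\le M_k .$$

Along the subsequence, $q^k\to0$ in measure, so $\int V\,dt\to0$ and $y_k\to0$. Then $F_k\to0$ forces $|z_k|\to1$. Hence $g_k\to0$ along the subsequence, a contradiction. ∎

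### 3.3 Divergence for Generic Initial Controls

Write $z_k=|z_k|e^{\mathrm is_k}$ with $|s_{k+1}-s_k|<\pi/2$. The net number of clockwise turns is

$$\nu_k=(s_0-s_k)/2\pi .$$

The next lemma shows that the rotation is monotone up to a small correction, and that layers cannot pass the barriers unless the wheel turns.

**Lemma 6.** *There are a constant $g_*>0$ and a sequence $\omega_k$ such that the following hold whenever $g_k\le g_*$.*

*(a) $|\omega_k+s_k|\le\pi/24$ and $\omega_{k+1}\ge\omega_k$.*

*(b) Suppose that $k\le j\le l$, that $\omega_l-\omega_k\le\pi/12$, and that $q^j_t\ge\tau/100$. Then $q^i_t\ge\tau/200$ for $j\le i\le l$.*

**Proof.** (a) Let $e_t\in\{-1,1\}$ be the sign of $u^0_t$, with $e_t=1$ if $u^0_t=0$. Define

$$\Psi_k=\int_0^1\!\!\int_{e_t}^{u^k_t}\xi(t,p)\Gamma(t,p)\,dp\,dt,\qquad \omega_k=-s_k-\Psi_k .$$

Since $|u^k_t-e_t|\le q^k_t$, Lemma 3(a) and Hölder's inequality give $|\Psi_k|\le Cg_k^{1/(n+2)}$. This is at most $\pi/24$ if $g_*$ is small.

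By Lemma 3(a), both $|\xi\partial_uV|$ and $(\partial_uV)^2$ are $O(m)$. Thus (5) gives

$$\Delta\Psi=\int\big(\xi\Gamma\Delta u+O(|\Delta u|^2)\big)dt=-h_k\int\xi\,\partial_uV\,dt+O(h_k^2M_k).$$

The quotient $z_{k+1}/z_k$ has real part $1+O(h_k)$ and imaginary part $-h_k(z_k\wedge y_k)/|z_k|^2$. Also $\big||z_k|^2-1\big|\le2\sqrt{g_k}$ and $|y_k|\le CM_k$. Therefore

$$\Delta s=-h_k\int z_k\wedge\gamma\,dt+O\big((h_k+\sqrt{g_k})h_kM_k\big).$$

Adding the two identities and using Lemma 3(b), we obtain

$$\Delta\omega\ge\big(c-C(h_*+\sqrt{g_*})\big)h_kM_k\ge0$$

for small $h_*$ and $g_*$.

(b) We may assume $\tau>0$. By (a), $|s_i-s_k|\le\pi/6$ for $k\le i\le l$. Take $[x_1,x_2]$ from Lemma 3(d) with $s=s_k$. We show inductively that $q^i_t\ge x_1\tau$, which holds for $i=j$.

If $x_1\tau\le q^i_t\le x_2\tau$, then $u\,\partial_uV>0$. By (5), $|u|$ does not increase, so $q$ does not decrease. If $q^i_t>x_2\tau$, then (7) gives $q^{i+1}_t\ge(1-Ch_*)x_2\tau\ge x_1\tau$, because $x_2-x_1\ge1/n$ and $h_*$ is small. ∎

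Our condition on the initial control is the following.

- **(I)** $u^0_t\neq0$ almost everywhere, and $(1-|u^0_t|)/(1-t)$ is not essentially bounded.

It holds whenever $u^0$ stays a positive distance from $\{-1,0,1\}$. Such controls form an **open and dense** subset, in the $L^\infty$ norm, of the controls with $|w^0_t|\le\frac12$. The latter set is a neighborhood of the global minimizer $(w,u)\equiv(0,1)$. Condition (I) also holds for every continuous $u^0$ with a null zero set and $|u^0_1|<1$.

**Theorem 7.** *Assume (3), (I) and $\sum_k1/\rho_k=\infty$. Then*

$$J(\theta^k)\to0,\qquad |z_k|\to1,\qquad \nu_k\to\infty .$$

*Every point of the unit circle is a limit point of $z_k$. The weights $\theta^k_t$ converge in no layer $t$, and $\theta^k$ does not converge weakly. The predictions on the test input $(2,0,0,0)$ have the whole interval $[0,9/4]$ as their set of limit points.*

**Proof.** Lemma 5 gives $g_k\to0$. Hence $|z_k|\to1$ and $q^k\to0$ in measure, so $y_k\to0$.

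The sequence $\omega_k$ is eventually nondecreasing. Suppose it is bounded. Choose $k$ with $g_k\le g_*$ and $\omega_l-\omega_k\le\pi/12$ for all $l\ge k$. By (7), $q^k_t\ge2^{-k}(1-|u^0_t|)$. Condition (I) then shows that

$$E=\{t<1:q^k_t\ge\tau/100\}$$

has positive measure. Lemmas 6(b) and 3(a) give $g_l\ge c\int_E\tau^{n+2}dt>0$ for all $l\ge k$, a contradiction. Thus $\omega_k\to\infty$, and so $\nu_k\to\infty$.

Since $|\Delta s|\le C|y_k|\to0$, every point of the circle is a limit point. The statements about weights follow from (4) and $z_k=1+\int w^k_t\,dt$. On the test input, the first state coordinate ends at $z_k+1$. The prediction is therefore $\frac14(1+2\cos s_k)^2+o(1)$. ∎

Increasing the penalty faster does not help. If $\sum1/\rho_k<\infty$, then (7) keeps $q^k$ above a fixed positive multiple of $q^0$, and the loss stays away from zero. Under (I), no schedule satisfying (3) both fits the label and makes the weights converge.

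## 4. The Sharp Rate of Divergence

We now fix $\rho_k=\rho$ and show that the wheel can turn as fast as Proposition 2 permits. The idea is to store layers near the flat maximum of $V$ at $u=0$, from which they leave at a steady rate.

### 4.1 Release Times

Assume that $u^0\ne0$ almost everywhere and that $0<u^0_t<u_*$ on a set of positive measure. Put $S_k=\sum_{j<k}h_j$. Then $S_k\to\infty$, since otherwise (7) would contradict Lemma 5.

For a layer with $0<u^0_t<u_*$, let $k(t)$ be the first index with $u^k_t\ge u_*$, and define

$$\sigma(t)=\frac{(u^0_t)^{2-r}}{(r-2)\lambda(t)} .$$

For $k\le k(t)$ we have $u^k_t\le\frac12$, and hence $q^k_t\ge\frac12$.

**Lemma 8.** *The index $k(t)$ is finite, and $|S_{k(t)}-\sigma(t)|\le C\log(2+\sigma(t))$.*

**Proof.** For $k<k(t)$, equation (5), property (G) and Lemma 3(c) give

$$\Delta u=\lambda h_ku^{r-1}(1+O(u^{r-2})),\qquad \Delta\log u\asymp h_ku^{r-2}.$$

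Consequently,

$$\Delta(u^{2-r})=-(r-2)\lambda h_k+O(\Delta\log u).$$

Sum over $k$. The errors total $O(\log(1/u^0_t))$, so $S_k\to\infty$ forces $k(t)<\infty$. At that index $u^{2-r}\le u_*^{2-r}$, which gives the estimate. ∎

Fix $\tau_0>0$. For the rest of this section, constants may also depend on $\tau_0$, $\rho$ and $\theta^0$.

**Lemma 9.** *Let $U$ be sufficiently large and $0<\delta\le1$. Suppose that for every interval $I\subset[U,4U]$,*

$$\big|\{t\le1-\tau_0:\ 0<u^0_t<u_*,\ \sigma(t)\in I\}\big|\ge\delta|I|/U . \tag{9}$$

*Then $\nu_k\ge c\delta\sqrt U-C$ for all $k\ge CU/\delta$. The constants are independent of $U$ and $\delta$.*

**Proof.** While $S_k<2U$, Lemma 8 shows that the layers with $\sigma(t)\in[3U,4U]$ have not been released. They have measure at least $\delta$, so $h_k=g_k/\rho\ge c\delta$. Thus $S_k\ge2U$ for all $k\ge CU/\delta$. For large $U$, we also have $g_k\le g_*$ whenever $S_k\ge U$.

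Let $N=\lfloor c_1\delta\sqrt U\rfloor$, where $c_1\le1$ will be chosen small. The sequence $\nu_k$ is bounded below by Lemma 6(a), so we may assume $N\ge1$. Split $[U,2U]$ into $N$ windows of length $\ell=U/N\ge\sqrt U$. Put $U_i=U+i\ell$, and let $k_i$ be the first index with $S_{k_i}\ge U_i$. Call window $i$ *slow* if $\omega_{k_{i+1}}-\omega_{k_i}\le\pi/12$.

For a slow window, consider the layers counted in (9) with

$$\sigma(t)\in[U_i+\ell/6,\ U_i+\ell/3].$$

They have measure at least $\delta/(6N)$. Since $\ell\ge\sqrt U$ and $U$ is large, Lemma 8 gives $U_i<S_{k(t)}<U_i+\ell/2$. From $k(t)$ until $k_{i+1}$, Lemma 6(b) and (7) give $q\ge\tau_0/200$ and $u\ge u_*/2$. Therefore

$$M_j\ge c\delta/N\qquad\text{whenever }U_i+\ell/2\le S_j<U_{i+1}.$$

The steps $h_j$ at these indices sum to at least $\ell/2-h_*\ge\ell/3$. By (6), a slow window lowers $g$ by at least $c\ell\delta^2/N^2$.

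If at least half the windows were slow, the total decrease would be at least $c\delta^2U/N^2\ge c/c_1^2$. This exceeds $g_0$ when $c_1$ is small. Hence at least half are not slow, and $\omega_{k_N}-\omega_{k_0}\ge N\pi/24$. Lemma 6(a) completes the proof. ∎

### 4.2 Optimality of the Upper Bounds

**Theorem 10.** *Consider the model of Section 3.1 with a fixed penalty satisfying (3).*

*(a) For every positive sequence $\eta_k\to0$ there is an initial control, independent of $\rho$, for which*

$$\limsup_{k\to\infty}\frac{\nu_k}{\eta_k\sqrt k}=\infty .$$

*(b) If $u^0$ is Lipschitz, takes both signs and has a null zero set, then for all large $k$,*

$$\nu_k\ge c\,k^{\frac12-\frac{3}{2(r-1)}} .$$

The distance travelled by $z_k$ is at least $c\nu_k$. Part (a) thus shows that Proposition 2 is optimal on one fixed polynomial problem. Part (b) shows that, as $r$ grows, exponents arbitrarily close to $1/2$ occur without tuning the initialization. It covers $u^0_t=t-\frac12$ and all its small $C^1$ perturbations.

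**Proof.** (a) Let $\delta_j=2^{-j}/6$ for $j\ge1$, and choose disjoint intervals $E_j\subset[0,\frac12]$ of length $3\delta_j$. Define $u^0>0$ on $E_j$ by requiring $\sigma(t)$ to run affinely from $U^{(j)}$ to $4U^{(j)}$. Choose $U^{(j)}$ so large that

$$u^0<u_*\text{ on }E_j,\qquad \delta_j\sqrt{U^{(j)}}\ge j,\qquad \eta_k\le\delta_j^2\text{ for all }k\ge U^{(j)} .$$

Set $u^0=\frac12$ elsewhere and $w^0=0$.

Then (9) holds with $(U,\delta,\tau_0)=(U^{(j)},\delta_j,\frac12)$. Take $k=\lceil CU^{(j)}/\delta_j\rceil$, with $C\ge1$ from Lemma 9. For large $j$,

$$\nu_k\ge c\delta_j^{3/2}\sqrt k\ge c\delta_j^{-1/2}\eta_k\sqrt k .$$

(b) There is a half-open interval, bounded away from $t=1$, on which $0<u^0<u_*$ and at whose open end $u^0$ vanishes. On it, $\sigma$ is locally Lipschitz and tends to infinity at that end. Moreover,

$$|\sigma'|\le C(u^0)^{1-r}\le C\sigma^{1+\alpha},\qquad \alpha=\frac1{r-2}.$$

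For large $U$, each interval $I\subset[U,4U]$ is therefore the image of a subinterval of length at least $c|I|U^{-1-\alpha}$. So (9) holds with $\delta=cU^{-\alpha}$.

Given a large $k$, choose $U$ with $CU/\delta=k$. Then $U\asymp k^{1/(1+\alpha)}$, and Lemma 9 gives $\nu_k\ge ck^{(1/2-\alpha)/(1+\alpha)}$. This is the stated exponent. ∎

The summability in Theorem 1 is optimal as well.

**Corollary 11.** *For every positive sequence $b_k\to\infty$, the same model has an initial control for which $\sum_kb_k\mu_k=\infty$ for every fixed penalty satisfying (3).*

**Proof.** By (2), $|s_{j+1}-s_j|\le C|z_{j+1}-z_j|\le C\sqrt{\mu_j}$. If $\sum b_j\mu_j<\infty$, the Cauchy–Schwarz inequality gives

$$\nu_k=O(\eta_k\sqrt k),\qquad \eta_k=\Big(\frac1k\sum_{j<k}\frac1{b_j}\Big)^{1/2}\to0 .$$

Take the initial control from Theorem 10(a) for this sequence. ∎

## 5. Discrete-Time Formulation

### 5.1 Networks of Finite Depth

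Discretize the model by Euler's method with $N$ layers, and apply discrete-time E-MSA (Li et al., 2018, Algorithm 3) with penalty $N\rho$. After multiplication by $N$, its layerwise objective is (1) up to a constant. The method is therefore our iteration, with $dt$ replaced by the uniform probability measure on $\{0,1/N,\dots,(N-1)/N\}$. The proofs of Lemmas 4 and 6 apply to this measure with the same constants.

**Proposition 12.** *Fix $\rho\ge2/h_*$ and a continuous $\theta^0$ satisfying (3) and (I). Initialize the $N$-layer network by sampling $\theta^0$. For every $N$ its weights converge as $k\to\infty$. The limiting number of turns $\nu^{(N)}_\infty$ tends to infinity with $N$.*

**Proof.** We use Absil et al. (2005, Theorem 3.2). It states that a bounded sequence $\zeta_k$ in a Euclidean space converges if, for some real-analytic $\phi$ and some $c>0$,

$$\phi(\zeta_k)-\phi(\zeta_{k+1})\ge c|\nabla\phi(\zeta_k)|\,|\zeta_{k+1}-\zeta_k|,$$

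and $\phi(\zeta_{k+1})=\phi(\zeta_k)$ implies $\zeta_{k+1}=\zeta_k$. By (4)–(6), these conditions hold for $g$ as a polynomial in $z$ and the $N$ values of $u$. The weights $w$ then converge by (4).

The update of $u$ is continuous in $(t,u,z,h)$, since it is the unique minimizer of a continuous function on a compact interval. Induction on $k$ and convergence of Riemann sums give $g^{(N)}_k\to g_k$ and $\nu^{(N)}_k\to\nu_k$ for each fixed $k$.

Given $A>0$, use Theorem 7 to choose $k$ with $g_k<g_*$ and $\nu_k>A+1$. Both inequalities hold at all large depths. Lemma 6(a) then gives $\nu^{(N)}_\infty\ge A$. ∎

Thus convergence holds at every finite depth, but the length of the training path has no bound uniform in the depth.

### 5.2 Relationship to Gradient Descent

The $L^2$ gradient of $J$ at $\theta^k$ is $g_k(F_k,\partial_uV)$. Gradient descent with learning rate $1/\rho_k$ therefore satisfies (4) and (5) with $\Gamma=1$. It stays in $\Theta$, since $|\Delta u|\le Ch_kq\le1-|u|$. The remaining arguments are unchanged. Theorems 7 and 10 and Proposition 12 hence hold for gradient descent too.

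## 6. Discussion and Related Work

The descent inequality of Li et al. (2018) and its consequence $\mu_k\to0$ are unaffected by our example. What fails is the stronger reading that E-MSA converges to a single solution. In Theorem 7 the iterates approach a circle of global minimizers in $L^2$, so the failure is not caused by spurious solutions of the extended PMP. Nor is it caused by inexact maximization, since every maximizer is global and unique.

In optimal control, successive approximations are surveyed by Chernousko and Lyubushin (1982). E-MSA has been adapted to discrete weights (Li and Hao, 2018), adaptive depth (Aghili and Mula, 2020) and stochastic control (Kerimkulov et al., 2021). Proposition 2 is a direct consequence of the estimates of Li et al.; our contribution is that it cannot be improved.

In optimization, smooth non-analytic functions with spiralling gradient trajectories are classical (Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005). Our potential $V$ borrows their idea of a spiral groove. A polynomial groove supports only finitely many turns, and here the continuum of layers supplies the rest.

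The closest earlier result is due to Park and Pego (2023). They construct bounded non-convergent solutions of a nonlocal gradient flow with a cubic nonlinearity. We owe to them the idea that small masses, released successively from an unstable state, can move a system along a curve of equilibria. They emphasize that their examples are non-generic and unstable. In their equation, bounded solutions with finitely many initial values converge, and such data are dense in $L^\infty$. Our barriers depend on depth, which allows divergence even from constant initial controls. To our knowledge, divergence on an open dense set and the sharp rate are both new for polynomial training problems.

In deep learning, convergence of continuous-depth gradient flows is known under analyticity and additional structure. Scagliotti (2023) treats systems linear in the control with a quadratic regularizer. Isobe (2023) assumes that the regularizer makes each layer's problem strongly convex, and also gives a non-convergent example when that assumption fails. Our Hamiltonian is not concave in $u$, which is consistent with these results.

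## 7. Conclusion and Outlook

Polynomial data, a compact convex parameter set, exact Hamiltonian maximization and a loss tending to zero do not together make E-MSA converge. The bounds $\sum\mu_k<\infty$ and $o(\sqrt k)$ remain optimal under all of these conditions.

The example is constructed for this purpose. Its degree is large and its minimizers are degenerate, and we do not claim that standard networks with all weights trainable behave in this way. Deciding whether they can is a natural next problem. Another is whether analytic problems with a concave, but not strongly concave, Hamiltonian admit such divergence.

## Appendix A. Formulation as a Tanh Network

**Proposition 13.** *Theorems 7 and 10 and Corollary 11 also hold for E-MSA on a network*

$$\dot X_t=A_0X_t+A_1\tanh(A_2\vartheta_t+b),$$

*with fixed $A_0,A_1,A_2,b$, a polynomial prediction, the squared loss, and $\vartheta_t$ in a box in $\mathbb R^3$. The hypotheses are read in the coordinates $w=5(\tanh\vartheta_1,\tanh\vartheta_2)$ and $u=2\tanh\vartheta_3$, as is the statement about weak convergence.*

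**Proof.** The step (1) is unchanged by a reparametrization of $\Theta$, so we work with $(w,u)$. Expand

$$(\gamma,6R)=\sum_{j=0}^n\frac{\tau^j}{j!}\,p_j(u).$$

Each $p_j$ is an $\mathbb R^3$-valued polynomial in $q$, divisible by $q^2$, of degree at most $r(n+4)$ in $u$. Replace $(y,a)$ by the first block $Y_0$ of the chain

$$\dot Y_j=Y_{j+1}+p_j(u)\quad(0\le j\le n),\qquad Y_{n+1}\equiv0,\qquad Y_j(0)=0 .$$

The terminal value of $Y_0$ is the original terminal value of $(y,a)$. The co-state of $Y_j$ is $\tau^j/j!$ times that of $Y_0$. Hence the control-dependent part of $H$ is unchanged, and $\nabla_xH$ is independent of the control. The first penalty now uses $G=(p_0,\dots,p_n,u)$, which satisfies (G).

It remains to replace the $p_j$ by sums of tanh units. Let $Z=u^{2r}q^{n+3}$ and $d=\deg Z-1$. Choose distinct small nonzero numbers $c_1,\dots,c_d$, and put

$$Q(u)=\prod_{l=1}^d\big(1+\tfrac12u\tanh c_l\big).$$

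By the addition formula and partial fractions, the functions $1$ and $\tanh(\vartheta_3+c_l)$ span exactly the functions $p/Q$ with $\deg p\le d$. Divide $p_jQ$ by $Z$ componentwise, and call the quotient $E_j$. Then

$$\tilde p_j=p_j-ZE_j/Q$$

has components in this span. Constants are supplied by a unit with zero input weight.

As the $c_l$ tend to zero, $Q\to1$. Since $\deg p_j<\deg Z$, we also have $E_j\to0$ coefficientwise. Using $\tilde p_j$ in place of $p_j$ thus changes $\gamma$ and $V$ by $Z$ times a smooth function of arbitrarily small $C^2$ norm $\delta$. These changes, and their first and second $u$-derivatives, are respectively

$$O(\delta u^{2r}q^{n+3}),\qquad O(\delta|u|^{2r-1}q^{n+2}),\qquad O(\delta u^{2r-2}).$$

Since $m\ge u^rq^{n+2}$, all parts of Lemma 3 survive for small $\delta$, as does (G). The proofs in Sections 3 and 4 use only these properties and smoothness, so they apply unchanged. ∎

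## Appendix B. Proof of Lemma 3

Primes denote derivatives in $q$. By continuity we may assume $q>0$. Write

$$\gamma=Be^{\mathrm i\psi},\qquad B=(1-q)^2R,\qquad \psi=n\arg(\tau+\mathrm iq),\qquad \chi=\psi-\arg z .$$

Then

$$V=6R+|z|B\cos\chi,\qquad z\wedge\gamma=|z|B\sin\chi,\qquad \partial_uV=-ru^{r-1}V',$$

$$V'=6R'+|z|(B'\cos\chi-B\psi'\sin\chi), \tag{10}$$

where

$$R'=R\Big(\frac2q+\frac{nq}{\tau^2+q^2}\Big)\asymp q(\tau+q)^n,\qquad \psi'=\frac{n\tau}{\tau^2+q^2}.$$

The derivative $B'=(1-q)^2R'-2(1-q)R$ is a difference of two numbers in $[0,R']$. Hence $|B'|\le R'$. Also $B\psi'\le nR/(2q)\le nR'/4$.

**(a)** We have $\frac92R\le V\le\frac{15}2R$ and $R\asymp q^2(\tau+q)^n$. Next, $|\gamma|=u^{2r}R\le\min(\frac1{10},Cm)$. Equation (10) gives $|V'|\le CR'$, and thus the bound on $\partial_uV$. Since $V$ is a polynomial in $u^r$ with bounded coefficients, $|\partial_u^2V|\le Cu^{r-2}$.

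**(b)** Put

$$\beta=\frac{(1-q)(\tau+q)}n,\qquad \kappa=\frac{q(\tau+q)}{\tau^2+q^2}.$$

Then $\xi\partial_uV=\beta V'$, $\ \beta R'\asymp m$, and $\beta R'\ge(1-q)R\kappa\ge B\kappa$. Moreover,

$$|1-\beta\psi'|=\Big|\frac{q(q-\tau)}{\tau^2+q^2}+\tau\kappa\Big|\le2\kappa .$$

By (10),

$$z\wedge\gamma+\xi\partial_uV=6\beta R'+|z|\big(\beta B'\cos\chi+B(1-\beta\psi')\sin\chi\big).$$

The second term has modulus at most $\frac32(1+2)\beta R'$. The sum therefore lies between $\frac32\beta R'$ and $\frac{21}2\beta R'$.

**(c)** The polynomial $\gamma'$ is divisible by $1-q=u^r$. Hence $V'=6R'(\tau,1)+O(u^r)$. Take $\lambda(t)=6rR'(1-t,1)>0$.

**(d)** Put $x=q/\tau$, so that $\psi=n\arctan x$. As $x$ runs over $[\frac1{200},\frac1{100}]$, the phase $\psi$ increases by more than $3\pi$, with slope at most $n$. There is therefore a subinterval $[x_1,x_2]$, of length at least $\pi/(3n)$, on which $\psi-s\in[\pi/3,2\pi/3]$ modulo $2\pi$. On it, $\sin\chi\ge\frac12$ whenever $\arg z$ is within $\pi/6$ of $s$.

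Since $n=200^2$ and $q\le\frac1{100}$,

$$R'\le\frac R\tau\Big(\frac2x+nx\Big)\le\frac{800R}\tau,\qquad B\psi'=\frac{(1-q)^2}{1+x^2}\,\frac{nR}\tau\ge\frac{36000R}\tau\ge45R' .$$

Equation (10) now gives

$$V'\le\Big(6+\frac32-\frac{45}4\Big)R'\le-3R' .$$

Thus $u\,\partial_uV=-ru^rV'\ge3ru^rR'\ge cu^rq^{n+1}$. ∎
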